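# The Factor $n^{3/4}$ without Oracles: Communication Complexity of Sums of Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated dual-free SDCA minimizes a $\lambda$-strongly convex average of $n$ non-convex, $L$-smooth functions with $\tilde O(n+n^{3/4}\sqrt{L/\lambda})$ gradients. We show that the factor $n^{3/4}$ is necessary however the individual functions are accessed. Let each function on $\mathbb R^d$ be held by a machine with unlimited computational power. When $L/\lambda\gg\sqrt n$ and $d$ is large, every randomized interactive protocol that finds the minimizer to accuracy $\epsilon$ must exchange $\Omega(d\,n^{3/4}\sqrt{L/\lambda}\,\log(1/\epsilon))$ bits. The bound holds for quadratics and is tight up to logarithmic factors in $n$ and $L/\lambda$. It extends to every intermediate degree of non-convexity and to the top eigenvector of a sum of matrices.

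## 1 Introduction

This paper studies the finite-sum problem
$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),$$
where $F$ is $\lambda$-strongly convex and every $f_i$ is $L$-smooth. For convex $f_i$, accelerated variance reduction uses $\tilde O(n+n^{1/2}\sqrt{L/\lambda})$ gradients. Shalev-Shwartz (2016) removed the convexity of the $f_i$ at the price of replacing $n^{1/2}$ by $n^{3/4}$, and asked whether this price must be paid.

A lower bound on gradient evaluations would answer only part of this question. The original SDCA solves a subproblem involving $f_i$ exactly. Other methods invert local Hessians, compute local eigenvectors, or compress their messages. We therefore allow any computation on an individual $f_i$, and charge only for the bits that describe its outcome.

Suppose that the curvature of every $f_i$ lies in $[-\ell,L]$, where $0\le\ell\le L$, and put
$$N=n^{1/2}\sqrt{L/\lambda}+n^{3/4}(\ell L)^{1/4}/\sqrt\lambda .$$
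We prove that, for $N\gg n$ and large $d$, the number of bits needed is $\Omega(dN\log(1/\epsilon))$. A rounded variance-reduced method attains this up to logarithmic factors in $n$ and $L/\lambda$. The setting of Shalev-Shwartz is $\ell=L$, where $N=\Theta(n^{3/4}\sqrt{L/\lambda})$.

**Related work:** Upper bounds with the factor $n^{3/4}$ appear in Shalev-Shwartz (2016), in Garber et al. (2016) for eigenvectors, and in Allen-Zhu (2018) for general $\ell$. Woodworth and Srebro (2016) proved tight oracle lower bounds for convex $f_i$. Zhou and Gu (2019) obtained the factor $n^{3/4}$ for linear-span gradient methods, using functions that are smooth only on average. Peng, Tang and Jia (2026) proved gradient lower bounds under individual smoothness for stationary points and under the Polyak–Łojasiewicz condition. All these lower bounds restrict how $f_i$ is accessed.

The bit complexity of optimization goes back to Tsitsiklis and Luo (1987). Alistarh and Korhonen (2021) proved a point-to-point lower bound of order $nd$ times a logarithm, and left the dependence on the condition number open. Vempala, Wang and Woodruff (2020) and Ghadiri et al. (2024) give lower bounds in terms of dimension and word length. Arjevani and Shamir (2015) proved a $\sqrt{L/\lambda}$ bound on rounds under a structural assumption on the algorithm, and asked for multi-round bounds without such an assumption. We know of no published lower bound that exhibits the $n^{3/4}\sqrt{L/\lambda}$ rate for unrestricted protocols.

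Our proof borrows several ideas. Planting a hidden vector in a quadratic follows Simchowitz, El Alaoui and Recht (2018). The product structure of transcripts is standard in information complexity (Bar-Yossef et al., 2004). Decorrelating a posterior by a weak extra observation is the pinning technique (Montanari, 2008; Eldan, 2020). Our central identity is modeled on the state evolution of message passing (Rangan, Schniter and Fletcher, 2019), and Celentano, Montanari and Wu (2020) used state evolution to bound general first-order methods. The new point is that such an identity holds for arbitrary protocols.

## 2 Lower Bounds without Oracles

We state the main theorem in Section 2.1, a nearly matching protocol in Section 2.2, and the application to eigenvectors in Section 2.3. Section 2.4 describes the hard distribution. Throughout, $c$ and $C$ denote positive universal constants.

### 2.1 The main theorem

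An *instance* consists of differentiable functions $f_1,\dots,f_n$ such that $f_i+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f_i$ are convex and $F$ is $\lambda$-strongly convex. To fix the scale, we require $\|w^*\|\le1$ for the minimizer of $F$, and $\|\nabla f_i(0)\|\le L$.

Machine $i$ knows $f_i$. The machines write bits on a shared board and may use shared and private randomness. The board and the shared randomness determine who writes next and, at the end, the output $\hat w$. Each bit is an arbitrary measurable function of what the writer knows. A protocol is *$\epsilon$-accurate* if $\|\hat w-w^*\|\le\epsilon$ with probability at least $2/3$ on every instance. Its cost is the worst-case number of bits written. Reading is free, so lower bounds also apply to point-to-point communication.

**Theorem 1.** *Let $n\ge2$, $0\le\ell\le L$, $N\ge Cn$ and $0<\epsilon\le1/4$. For all $d$ sufficiently large in terms of these parameters, every $\epsilon$-accurate protocol has cost at least*
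$$c\,d\,N\log(1/\epsilon).$$
*This holds even if all the $f_i$ are quadratic and have the same linear term. In particular, for $L$-smooth $f_i$ and $L/\lambda\ge C\sqrt n$, the cost is at least $c\,d\,n^{3/4}\sqrt{L/\lambda}\log(1/\epsilon)$.*

Consequently, an algorithm whose oracle answers any question about a single $f_i$ with $B$ bits must make $\Omega(dN\log(1/\epsilon)/B)$ queries.

### 2.2 A nearly matching protocol

Rounding the gradients in an accelerated variance-reduced method gives the following bound. Its ingredients are known.

**Theorem 2.** *If $N\ge n$ and $0<\epsilon\le1/4$, then in every dimension there is an $\epsilon$-accurate protocol of cost $O\big(dN\log^2(nL/\lambda)\log(L/(\lambda\epsilon))\big)$.*

### 2.3 The top eigenvector

Eigenvector computation is the main application of sums of non-convex functions, and it inherits the lower bound.

**Corollary 1.** *Let $n\ge2$, $0<\mathrm{gap}\le c/\sqrt n$, $0<\epsilon\le c$, and let $d$ be sufficiently large. Suppose each machine holds a symmetric $d\times d$ matrix of norm at most one, and the two largest eigenvalues of the average differ by at least $\mathrm{gap}$. Finding the top eigenvector of the average within angle $\epsilon$, with probability $2/3$, costs at least $c\,d\,n^{3/4}\log(1/\epsilon)/\sqrt{\mathrm{gap}}$ bits.*

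### 2.4 The hard distribution

Fix $p\in[1/n,1/2]$ and $\theta\in[1/\sqrt2,1)$, and define
$$\nu=\frac{\theta^2}{n-1},\quad \rho=\sqrt{\frac{\nu(1-p)}p},\quad \beta=\frac{\rho}{(1-\rho)(1-p+\rho p)},\quad r=p(1-\rho),\quad \gamma=\frac{1-\theta^2}{1+\nu}.$$
Note that $\rho\le\theta$, $\nu\le1$ and $n\nu\ge1/2$.

> **Construction 1** (with small parameters $\eta,\zeta>0$)
>
> Draw $u$ uniformly from the unit sphere. Given $u$, draw independently:
> - orthogonal projections $P_1,\dots,P_n$ of rank $\lfloor pd\rfloor$, with density proportional to $\exp(-\frac{d\beta}2u^\top P_iu)$ relative to the uniform law;
> - symmetric matrices $W_1,\dots,W_n$ with density proportional to $\exp(-\frac d4\|W_i\|_F^2)$;
> - a vector $b\sim\mathcal N(\eta^2u,\eta^2I/d)$.
>
> Make $b$ public and give $P_i+\zeta W_i$ to machine $i$.

Let
$$\Lambda_i=I+\beta(P_i-rI),\qquad H=\sum_i\Lambda_i-(n-1)I,\qquad \Phi=\eta^2/\gamma .$$
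Direct calculation gives
$$\Lambda_i^{-1}=I-\frac{\rho}{1-p}(P_i-pI),\qquad H=\beta\Big(\sum_iP_i-(x_--n\lambda_0)I\Big),\tag{1}$$
where
$$s=\sqrt{(n-1)p(1-p)},\qquad x_-=\big(\sqrt{(n-1)p}-\sqrt{1-p}\big)^2,\qquad \lambda_0=\frac{s(1-\theta)^2}{n\theta}.$$

**Theorem 3.** *Let $1-\theta\le c$, $0<\epsilon\le1/2$ and $\zeta>0$. Take $\eta$ sufficiently small and then $d$ sufficiently large. Suppose that under Construction 1 a deterministic protocol outputs a unit vector $x$, determined by $b$ and the board, such that*
$$\langle x,H^{-1}b\rangle\ge\sqrt{1-\epsilon^2}\,\|H^{-1}b\|$$
*with probability at least $3/5$. Then it writes at least $c\,nd\log(1/\epsilon)/\gamma$ bits.*

Here is the idea. The vector $H^{-1}b$ is essentially the posterior mean of $u$, so the protocol must reveal almost $d\Phi/2$ nats about $u$. We define a potential that measures the useful knowledge not yet written on the board, and show that it is only an $O(\gamma)$ fraction of the information still missing. The protocol must therefore pass through about $\log(1/\epsilon)/\gamma$ stages. In each stage a typical machine exposes a new direction in the range of its projection, and this costs $\Omega(d)$ bits.

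## 3 Proofs

### 3.1 Proof of Theorem 3

We may assume that the protocol always writes exactly $m\le nd\log(1/\epsilon)/\gamma$ bits. Let $\Pi_t$ be the first $t$ of them.

The letter $K$ denotes constants depending only on $n,p,\theta,\zeta,\epsilon$. The notation $o(1)$ refers to $d\to\infty$ with $\eta$ fixed, uniformly over protocols. For random quantities it means convergence in $L^2$. "With high probability" means with probability $1-o(1)$. For scalar random variables we write
$$X\lesssim Y\quad\text{if}\quad \mathbb E(X-Y)_+\le K\eta^3+o(1),$$
and $X\approx Y$ if this holds in both directions. Gradients in $u$ are spherical gradients.

Define
$$\xi_i=-\beta\big(P_iu-(u^\top P_iu)u\big),\qquad \phi_0=b-\langle b,u\rangle u .$$
The normalizing constants in Construction 1 do not depend on $u$. Hence $d\xi_i$ and $d\phi_0$ are the gradients of the log-likelihoods of $P_i$ and $b$. We have $\|\xi_i\|\le\beta$, $\langle b,u\rangle=\eta^2+o(1)$ and $\|\phi_0\|^2\approx\eta^2$. By Lemma 5,
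$$\xi_i=(I-\Lambda_i)u+o(1).\tag{2}$$

**Stages.** Let $e^{dJ_t/2}$ be the posterior density of $u$ given $(b,\Pi_t)$, relative to the uniform law and evaluated at the true $u$. By Bayes' rule, $J_t=J_0+\sum_iJ^i_t$, where
$$J_t^i=\frac2d\sum_{k\le t:\ i\text{ writes bit }k}\log\frac{\Pr(\Pi_k\mid u,b,\Pi_{k-1})}{\Pr(\Pi_k\mid b,\Pi_{k-1})}.$$
Laplace's method gives
$$J_0=2\langle b,u\rangle-\max_{|v|<1}\{2\|b\|v+\log(1-v^2)\}+o(1)\approx\eta^2 .$$
Also $\nabla J_t=2\phi_0+2\sum_i\mathbb E[\xi_i\mid u,b,\Pi_t]$. Since a density equals one somewhere, both $\|\nabla J_t\|$ and $|J_t|$ are at most $C(\|b\|+n\beta)$.

Let $M$ be a large universal constant, chosen below. The assumption on $\theta$ lets us take $M\gamma\le1/100$. Put
$$T=\Big\lfloor\frac{\log(1/\epsilon)}{4M\gamma}\Big\rfloor,\qquad \delta_a=\tfrac34(1-M\gamma)^a,\qquad \Phi_a=(1-\delta_a)\Phi\qquad(0\le a\le T).$$
Then $\delta_T\ge\frac34\sqrt\epsilon>\epsilon$.

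For the analysis only, we add a clock that announces when $J_t$ reaches these levels. After bit $t$, let $a$ be the first level not yet passed, if there is one. Toss a coin that falls heads with probability
$$\big(1+e^{-\sqrt d(J_t-\Phi_a)}\big)^{-1}.$$
On heads, level $a$ is passed and we set $\sigma_a=t$. A level that is never passed has $\sigma_a=\infty$. Let $R_a=\{\sigma_a<\infty\}$. The coin tosses make the clock depend smoothly on $u$.

We also draw $\tau$ uniformly from $[0,\sqrt d]$ and $Z\sim\mathcal N(\tau u,\tau I)$, using fresh randomness. The *view* at stage $a$ is
$$\mathcal V_a=(b,\ \Pi_{\min(\sigma_a,m)},\ \sigma_0,\dots,\sigma_a,\ \tau,\ Z).$$
It determines $R_a$ and all earlier views. Until the last step of the proof we fix $a$ and write $\mathcal V=\mathcal V_a$. We write $J,J^i$ for the values at time $\min(\sigma_a,m)$.

**Integration by parts in $u$.** Given $b$, the inputs that produce a fixed transcript form a product set. So the density of $(u,P_1,\dots,P_n)$ given $\mathcal V$ is proportional to
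$$k(u)\prod_i a_i(P_i)\,e^{-d\beta u^\top P_iu/2}.\tag{3}$$
Here $a_i(P_i)$ is the probability, over $W_i$, that machine $i$'s input is consistent with the transcript. The factor $k(u)$ is $e^{d\langle b,u\rangle+\langle Z,u\rangle}$ times the probability of the observed coin tosses. All factors are almost surely smooth and positive.

The gradient of the log-probability of the tosses is a martingale sum of terms $(\mathbf 1_{\rm heads}-\Pr(\text{heads}))\sqrt d\,\nabla J_t$. There are at most $T+1$ heads, so its second moment is at most $Kd$. Since $\mathbb E\|Z\|^2\le2d^{3/2}$, we obtain $d^{-1}\nabla\log k=\phi_0+o(1)$.

For $1\le i\le n$ define
$$\phi_i=\mathbb E[\xi_i\mid u,\mathcal V],\qquad h=\phi_0+\sum_{j=1}^n\phi_j,\qquad h_i=h-\phi_i,$$
$$\hat u_i=\mathbb E[u\mid P_i,\mathcal V],\qquad y_i=\Lambda_i\hat u_i,\qquad z_i=\hat u_i-y_i .$$
By (3), the gradient of the log-posterior of $u$, divided by $d$, equals

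- $h+o(1)$, given $\mathcal V$;
- $\xi_i+h_i+o(1)$, given $(P_i,\mathcal V)$;
- $\phi_0+\sum_i\xi_i+o(1)$, given $(P_1,\dots,P_n,\mathcal V)$.

Every smooth positive density $f$ on the sphere satisfies $\mathbb E_f\nabla\log f=(d-1)\mathbb E_fu$. With (2), this gives
$$\mathbb E[\xi_i\mid P_i,\mathcal V]=z_i+o(1),\qquad \mathbb E[h_i\mid P_i,\mathcal V]=y_i+o(1).\tag{4}$$

Given $u$, the vectors $\phi_0,\xi_1,\dots,\xi_n$ are independent and isotropic in $u^\perp$, so their pairwise inner products are $o(1)$. By (3), $\phi_j=\mathbb E[\xi_j\mid u,P_i,\mathcal V]$ for $j\notin\{0,i\}$. Taking conditional expectations yields
$$\langle\xi_i,h_i\rangle=o(1),\qquad\langle\phi_i,\phi_j\rangle=o(1)\quad(0\le i<j\le n).\tag{5}$$

**Lemma 1.** *We have $\mathbb E\|\hat u_i\|^4\le K\eta^4+o(1)$. With high probability, $\big|\|H^{-1}b\|^2-\Phi\big|\le K\eta^3$, and $|J_{\sigma_a}-\Phi_a|\le2d^{-1/4}$ for every passed level. If $\eta$ is small, then $\Pr(R_T)\ge3/5-o(1)$.*

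**Proof.** Let $\bar u=\mathbb E[u\mid P_1,\dots,P_n,\mathcal V]$. The third gradient formula and (2) give
$$H\bar u=b-\mathbb E[\langle b,u\rangle u\mid P_1,\dots,P_n,\mathcal V]+o(1).$$
By Lemma 5, $\|\bar u-H^{-1}b\|\le K\eta^2$ and $\|\bar u\|\le K\eta$ with high probability. Since $\|\bar u\|\le1$ always, Jensen's inequality gives the first claim.

The same argument applies with $(b,\tau,Z,W_1,\dots,W_n)$ in place of $\mathcal V$. With this conditioning both $x$ and $H^{-1}b$ are known. Lemma 6 therefore shows that, with high probability,
$$|\langle x,u-H^{-1}b\rangle|\le K\eta^2,\qquad|\langle H^{-1}b,u-H^{-1}b\rangle|\le K\eta^3 .$$
The noise in $b$ is independent of $(u,H)$, so Lemma 5 gives $\langle H^{-1}b,u\rangle\to\Phi$ in probability. This proves the second claim.

For small $\eta$, it also shows that a successful output has $\langle x,u\rangle\ge v:=\sqrt{(1-3\epsilon/4)\Phi}$, apart from an event of probability $o(1)$. The cap $\{\langle x,\cdot\rangle\ge v\}$ has uniform measure at most $e^{-dv^2/2}$. Hence
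$$\Pr\big(\langle x,u\rangle\ge v,\ J_m\le(1-\epsilon)\Phi\big)\le e^{-d\epsilon\Phi/8},$$
and so $J_m>(1-\epsilon)\Phi>\Phi_T$ with probability at least $3/5-o(1)$.

With probability at least $1-m/d^2$, every bit has $\Pr(\Pi_t\mid b,\Pi_{t-1})\ge d^{-2}$, so that $J_t-J_{t-1}\le4(\log d)/d$ for all $t$. With high probability, no coin falls heads while $J_t<\Phi_a-d^{-1/4}$ or tails while $J_t>\Phi_a+d^{-1/4}$. Also $J_0<\Phi_0$ with high probability. By induction, each passed level is then passed with $J_t$ within $2d^{-1/4}$ of it. If moreover $J_m>(1-\epsilon)\Phi$, all levels are passed. ∎

**Integration by parts in $P_i$.** The next lemma is the heart of the proof. It says that $\xi_i-z_i$ cannot be predicted from $u$ and the view. Put $Q_i=\langle y_i,z_i\rangle$.

**Lemma 2.** *Let $q$ be any vector determined by $(u,\mathcal V)$ with $\|q\|\le\|b\|+n\beta$. Let $\chi=1$ or $\chi=\tanh(Q_i/\eta^3)$. Then*
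$$\big|\mathbb E\,\chi\langle q,\xi_i-z_i\rangle\big|\le K\eta^2(\mathbb E\|q\|^2)^{1/2}+o(1).$$

**Proof.** We drop the index $i$, and let a hat denote expectation given $(P,\mathcal V)$. Put
$$\Sigma=\operatorname{Cov}(u\mid P,\mathcal V),\qquad S=\xi u^\top-u\xi^\top,\qquad G=(\hat WP-P\hat W)/\zeta .$$
Note that $Su=\xi$.

The view is a function of $\Pi_m$ and of variables that, jointly with $P$, are independent of $W$. So $I(W;\mathcal V\mid P)\le m$. A law with mean $\hat W$ has relative entropy at least $\frac d4\|\hat W\|_F^2$ with respect to the Gaussian law of $W$. Therefore
$$\mathbb E\|G\|_F^2\le\frac{16m}{d\zeta^2}\le K.\tag{6}$$

Fix $u$ and $\mathcal V$, and hence $q$. For a vector $v$, let $\partial_v$ be the derivative at $t=0$ along $P\mapsto e^{tA}Pe^{-tA}$, where $A=qv^\top-vq^\top$. This derivative is linear in $v$, and the flow preserves the uniform law. The Euclidean gradient of $\log a_i$ is $d\hat W/(2\zeta)$, so
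$$\partial_v\log a_i=d\,q^\top Gv,\qquad \partial_v\big(-\tfrac{d\beta}2u^\top Pu\big)=-d\,q^\top Sv .$$
Integrating by parts in (3), every smooth vector field $X(P)$ satisfies
$$\mathbb E\Big[q^\top(G-S)X+\frac1d\sum_k\partial_{e_k}X_k\ \Big|\ u,\mathcal V\Big]=0.\tag{7}$$

We apply this to $X=\chi\,(u-\hat u)$. Let $u'$ be a fresh sample from the posterior given $(P,\mathcal V)$, with corresponding matrix $S'$ and expectation $\mathbb E'$. The factor $a_i(P)$ cancels from this posterior, so
$$d^{-1}\partial_v\hat u=-\mathbb E'\big[(u'-\hat u)\,q^\top S'v\big].$$
This has two consequences:
$$-\frac1d\sum_k\partial_{e_k}\hat u_k=q^\top(\hat\xi-\hat S\hat u),\qquad \frac1d\|\partial_v\hat u\|\le2\beta\|q\|\|v\|\|\Sigma\|^{1/2}.$$
Since $Q=\hat u^\top\Lambda(I-\Lambda)\hat u$, the second one implies
$$d^{-1}|\partial_v\chi|\le K\eta^{-3}\|q\|\|v\|\big(\|\Sigma\|^{1/2}+1/d\big).$$
For $v=u-\hat u$, this is $o(1)$ by Lemma 6. Thus (7) becomes
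$$\mathbb E\,\chi\,q^\top(\xi-\hat\xi)=\mathbb E\,\chi\,q^\top G(u-\hat u)+\mathbb E\,\chi\,q^\top(S-\hat S)\hat u+o(1).$$

The matrix $G$ is determined by $(P,\mathcal V)$, so the conditional second moment of $G(u-\hat u)$ is at most $\|G\|_F^2\|\Sigma\|$. By Cauchy–Schwarz, (6) and Lemma 6, the first term on the right is $o(1)$.

For the second term, Lemma 6 and (2) give $\langle u,\hat u\rangle=\|\hat u\|^2+o(1)$ and $\langle\xi,\hat u\rangle=\langle z,\hat u\rangle+o(1)$. So $\|S\hat u\|\le K\|\hat u\|^2+o(1)$. By Lemma 1, both $S\hat u$ and its conditional mean $\hat S\hat u$ have $L^2$ norm at most $K\eta^2+o(1)$. Finally, $\hat\xi=z+o(1)$ by (4). ∎

**The potential.** Define
$$D^i=\|h_i-y_i\|^2+\frac1\nu\|\phi_i-z_i\|^2,\qquad D=\frac1n\sum_iD^i .$$

**Lemma 3.** *We have*
$$Q_i\approx0,\qquad\|P_iy_i\|^2\approx p\|y_i\|^2,\qquad\|\hat u_i\|^2\approx(1+\nu)\|y_i\|^2,\tag{8}$$
*and $\mathbb E[\mathbf 1_{R_a}D]\lesssim4\delta_a\eta^2$.*

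**Proof.** Apply Lemma 2 with $q=\phi_i$ and $\chi=1$. Since $\mathbb E\langle\phi_i,\xi_i\rangle=\mathbb E\|\phi_i\|^2$ and $\mathbb E\|z_i\|^2\le K\eta^2+o(1)$, we get $\mathbb E\|\phi_i\|^2\le K\eta^2+o(1)$. The same bound follows for $h_i$.

Next take $q=h_i$ and $\chi=\tanh(Q_i/\eta^3)$. By (4) and (5), $\mathbb E\chi Q_i\le K\eta^3+o(1)$. Since $|Q_i|\le\chi Q_i+\eta^3$, this gives $Q_i\approx0$. By (1),
$$z_i=-\frac\rho{1-p}(P_i-pI)y_i.\tag{9}$$
Hence $y_i^\top(P_i-pI)y_i\approx0$. The identity $(P_i-pI)^2=(1-2p)(P_i-pI)+p(1-p)I$ now gives $\|z_i\|^2\approx\nu\|y_i\|^2$, and (8) follows.

Write $\mathbb E_{\mathcal V}$ for expectation given $\mathcal V$. Apply Lemma 2 with $\chi=1$ and $q=\pm\phi_i$, where the sign is that of $\mathbb E_{\mathcal V}\langle\phi_i,\xi_i-z_i\rangle$. This shows that $\mathbb E_{\mathcal V}\langle\phi_i,z_i\rangle\approx\mathbb E_{\mathcal V}\|\phi_i\|^2$. Together with (4) and (5), we obtain
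$$\mathbb E_{\mathcal V}\|h_i-y_i\|^2\approx\mathbb E_{\mathcal V}\big[\|h\|^2-\|\phi_i\|^2-\|y_i\|^2\big],\tag{10}$$
$$\mathbb E_{\mathcal V}\|\phi_i-z_i\|^2\approx\mathbb E_{\mathcal V}\big[\nu\|y_i\|^2-\|\phi_i\|^2\big].$$
By (5), $\sum_{i\ge1}\|\phi_i\|^2\approx\|h\|^2-\eta^2$. Multiply (10) by $\nu$, add the next line, and sum over $i$. Since $1+\nu-n\nu=1-\theta^2$, we arrive at the central identity
$$n\nu\,\mathbb E_{\mathcal V}D\approx(1-\theta^2)\big(\Phi-\mathbb E_{\mathcal V}\|h\|^2\big).\tag{11}$$

Let $f$ be the posterior density of $u$ given $\mathcal V$. The logarithmic Sobolev inequality on the sphere states that
$$\mathbb E_f\log f\le\frac1{2(d-1)}\mathbb E_f\|\nabla\log f\|^2$$
(Bakry, Gentil and Ledoux, 2014). For a fixed view, $e^{dJ/2}$ is also a probability density in $u$, so $\mathbb E_f\log f\ge\frac d2\mathbb E_{\mathcal V}J$. Thus $\mathbb E_{\mathcal V}J\lesssim\mathbb E_{\mathcal V}\|h\|^2$, and by Lemma 1,
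$$\mathbf 1_{R_a}\Phi_a\lesssim\mathbf 1_{R_a}\mathbb E_{\mathcal V}\|h\|^2.\tag{12}$$
Insert this in (11), and use $n\nu\ge1/2$ and $(1-\theta^2)\Phi\le2\eta^2$. ∎

**Progress along each run.** Averages alone would allow each run to make all its progress in a single stage. The next lemma rules this out. Define
$$U=\frac1n\sum_i\|\hat u_i\|^2,\qquad U_a^*=\frac{1+\nu}n\big((n-1)\Phi_a+\eta^2\big).$$

**Lemma 4.** $\mathbb E\big[\mathbf 1_{R_a}|U-U^*_a|\big]\lesssim8\delta_a\eta^2$.

**Proof.** Fix $i$ and a possible value of $(\sigma_0,\dots,\sigma_a)$, and let $t=\min(\sigma_a,m)$. With this value fixed, $y_i$ is a bounded function of $(P_i,b,\Pi_t,\tau,Z)$.

Consider an auxiliary law for $(u,P_i,b,\Pi_t,\tau,Z)$:

- The pair $(u,P_i)$ has its true law.
- Independently, $b$ and $\tau$ have their marginal laws and $Z\sim\mathcal N(0,\tau I)$.
- Machine $i$'s bits follow their true conditional law given $P_i$, $b$ and the past.
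- Every other bit is drawn from $\Pr(\cdot\mid b,\text{past})$.

Under this law, $u$ is independent of the remaining variables given $P_i$. By the product structure of transcripts, the true law has density
$$\exp\big(\tfrac d2(J_t-J_t^i)+\langle Z,u\rangle-\tfrac\tau2\big)$$
relative to it. Lemma 7 therefore gives, under the true law,
$$\mathbb E\exp\Big(\tfrac d2\big[2\langle y_i,u\rangle-y_i^\top\Lambda_i^{-1}y_i-J_t+J_t^i\big]-\langle Z,u\rangle+\tfrac\tau2\Big)\le e^{o(d)}.$$

Apply Markov's inequality and a union bound over the at most $(m+1)^{T+1}=e^{o(d)}$ values of the clock. Since $\langle Z,u\rangle/d=o(1)$, the positive part of the square bracket, evaluated at the actual view, tends to zero in probability. It is bounded in $L^2$, so it also tends to zero in $L^1$. By Lemma 6 and (8), both $\langle y_i,u\rangle$ and $y_i^\top\Lambda_i^{-1}y_i=\langle y_i,\hat u_i\rangle$ are $\approx\|y_i\|^2$. Hence $\|y_i\|^2\lesssim J-J^i$.

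Summing over $i$ gives $\sum_i\|y_i\|^2\lesssim(n-1)J+\eta^2$. By (8) and Lemma 1,
$$\mathbf 1_{R_a}U\lesssim\mathbf 1_{R_a}U_a^* .$$
In the other direction, summing (10) and using (8) and (12) gives
$$\mathbb E[\mathbf 1_{R_a}(U^*_a-U)]\lesssim(1+\nu)\,\mathbb E[\mathbf 1_{R_a}D].$$
These two bounds and Lemma 3 prove the claim. ∎

**Counting bits.** Put $\psi_i=\sqrt p\,h_i-\sqrt{(1-p)/\nu}\,\phi_i$. This vector lies in $u^\perp$ and is determined by $(u,\mathcal V)$. By (9), $P_iy_i/\sqrt p=\sqrt p\,y_i-\sqrt{(1-p)/\nu}\,z_i$. Cauchy–Schwarz gives
$$\|\psi_i-P_iy_i/\sqrt p\|^2\le D^i,\qquad\|\hat u_i-h\|^2\le2D^i.\tag{13}$$

We now let $a$ vary. Write $\Delta_a$ for the change in a quantity from stage $a-1$ to stage $a$, and put
$$v_{i,a}=P_i\,\Delta_ay_i/\sqrt p .$$
The vectors $\hat u_i$ form a martingale in $a$. By Jensen's inequality and Lemma 6, $\Delta_a\hat u_i$ has inner product $o(1)$ with every bounded vector determined by $(P_i,\mathcal V_{a-1})$. Expanding squares and using (8), we get
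$$\Delta_aU\approx\frac1n\sum_j\|\Delta_a\hat u_j\|^2,\qquad\|v_{i,a}\|^2\approx\frac{\|\Delta_a\hat u_i\|^2}{1+\nu},\qquad\langle v_{i,a},v_{i,a'}\rangle=o(1)\quad(a\neq a').\tag{14}$$

For $1\le a\le T$, let $\omega_a^2=\Phi_a-\Phi_{a-1}=M\delta_{a-1}\eta^2$. Then $U_a^*-U_{a-1}^*\ge\frac34\omega_a^2$. Call $(i,a)$ *good* if
$$\|v_{i,a}\|\ge\omega_a/2\qquad\text{and}\qquad\|v_{i,a}-\Delta_a\psi_i\|\le\|v_{i,a}\|/10 .$$

Fix $a$ and draw $i$ uniformly. By Lemmas 3 and 4 and Markov's inequality, the following hold on $R_T$, apart from an event of probability $C/M+K\eta+o(1)$:

- At stages $a-1$ and $a$, $U$ is within $\omega_a^2/20$ of $U^*_{a-1}$ and $U^*_a$, respectively.
- At both stages, $D$ and $D^i$ are at most $\omega_a^2/5000$.
- The errors in the first two relations of (14) are at most $\omega_a^2/200$.

In that case the root mean square of $\|\Delta_a\hat u_j\|$ over $j$ is at least $0.8\,\omega_a$. By (13), $\|\Delta_ah\|\ge0.76\,\omega_a$, and then $\|\Delta_a\hat u_i\|\ge0.72\,\omega_a$. So $\|v_{i,a}\|\ge\omega_a/2$ by (14), while $\|v_{i,a}-\Delta_a\psi_i\|\le0.03\,\omega_a$ by (13). The pair is therefore good. Choose $M$ large, then $\eta$ small, then $d$ large. By Lemma 1, the expected number of good pairs is at least $nT/2$.

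Fix $i$. For $\mathcal S\subseteq\{1,\dots,T\}$, let $V_{\mathcal S}$ be the projection onto the span of $\{\Delta_a\psi_i:a\in\mathcal S\}$. It is determined by $(u,\mathcal V_T)$. Let $\mathcal S_i$ be the set of $a$ for which $(i,a)$ is good. The normalized vectors $v_{i,a}$ with $a\in\mathcal S_i$ lie in the range of $P_i$ and within distance $1/10$ of the range of $V_{\mathcal S_i}$. They are asymptotically orthonormal by (14). So with high probability
$$\operatorname{tr}(V_{\mathcal S_i}P_i)\ge0.9\,|\mathcal S_i|.\tag{15}$$

Now let $P'$ be a fresh copy of $P_i$ given $u$. Its law is invariant under conjugation by a uniform rotation $O$ of $u^\perp$. The function $O\mapsto\operatorname{tr}(V_{\mathcal S}OP'O^\top)$ is $2\sqrt{|\mathcal S|}$-Lipschitz in the Frobenius norm, and its mean is at most $|\mathcal S|\,pd/(d-1)\le0.6|\mathcal S|$. A $1$-Lipschitz function on $SO(d-1)$ is sub-Gaussian with variance proxy $C/d$ (Meckes, 2019, Chapter 5). Hence there is a universal $c_1>0$ such that
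$$\mathbb E_{P'}\exp\big(c_1d\,[\operatorname{tr}(V_{\mathcal S}P')-0.7|\mathcal S|]\big)\le1 .$$
The Donsker–Varadhan inequality and (15) now give
$$I(P_i;\mathcal V_T\mid u)\ge c_1d\;\mathbb E\max_{\mathcal S}\big[\operatorname{tr}(V_{\mathcal S}P_i)-0.7|\mathcal S|\big]-T\log2\ge0.2\,c_1d\,\mathbb E|\mathcal S_i|-o(d).$$

Given $u$, the $P_i$ are independent of each other, of $(b,\tau,Z)$, and of the randomness used to toss the coins. Therefore
$$m\ge I(P_1,\dots,P_n;\mathcal V_T\mid u)\ge\sum_iI(P_i;\mathcal V_T\mid u)\ge0.1\,c_1\,ndT-o(d).$$
The definition of $T$ completes the proof. ∎

### 3.2 Proof of Theorem 1

Take $p=\max\{1/n,\ell/(2L)\}$ and choose $\theta\in(0,1)$ so that $\lambda_0=5\lambda/L$. Since $s\ge\sqrt{np}/2$, we have $(1-\theta)^2\le10(\lambda/L)\sqrt{n/p}$. Hence
$$\gamma\le2(1-\theta)\le16n/N,$$
and the assumption $N\ge Cn$ makes $1-\theta$ as small as Theorem 3 requires.

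Use Construction 1 with $\zeta=\epsilon\lambda_0/1000$. Give machine $i$ the function $f_i(w)=\frac12w^\top A_iw-\langle g,w\rangle$, where
$$A_i=\frac L2\Big(P_i+\zeta W_i+\big(\lambda_0-\tfrac{x_-}n\big)I\Big),\qquad g=\frac L{2n\beta}\cdot\frac{0.9\,b}{\sqrt\Phi}.$$
With high probability, $\|W_i\|\le3$ for all $i$ and the conclusions of Lemmas 1 and 5 hold. We check that the functions then form an instance.

We have $x_-=0$ if $p=1/n$, and $x_-\le np$ always. So $-\ell I\preceq A_i\preceq LI$. By (1), the Hessian of $F$ is
$$\bar A=\frac L{2n\beta}H+E,\qquad\text{where}\quad\frac L{2n\beta}H\succeq\frac{5\lambda}4I\quad\text{and}\quad\|E\|\le\frac{3L\zeta}2\le\frac{\epsilon\lambda}{100}.$$
Thus $F$ is $\lambda$-strongly convex. Put $w^\circ=0.9H^{-1}b/\sqrt\Phi$. For small $\eta$ we have $0.85\le\|w^\circ\|\le0.95$, and $\|w^*-w^\circ\|=\|\bar A^{-1}Ew^\circ\|\le\epsilon/100$. So $\|w^*\|\le1$ and $\|g\|=\|\bar Aw^*\|\le L$.

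If $\|\hat w-w^*\|\le\epsilon$, the angle between $\hat w$ and $H^{-1}b$ is acute and has sine at most $2\epsilon$. Given an $\epsilon$-accurate protocol, extend it arbitrarily to invalid inputs and stop it at its stated cost. Fix its randomness so that it succeeds with probability at least $2/3-o(1)$ under Construction 1. Theorem 3, applied with $2\epsilon$, bounds its cost below by a constant times $nd\log(1/(2\epsilon))/\gamma\ge dN\log(1/\epsilon)/32$. ∎

### 3.3 Proof of Corollary 1

Use the instance of Section 3.2 in dimension $d-1$, with $L=\ell=1/3$, $\lambda=2\,\mathrm{gap}$ and accuracy $\epsilon'=10\epsilon$.

By Lemma 5, $b^\top H^{-1}b\to\eta^2+\eta^4/\gamma$ in probability. So $\langle g,w^\circ\rangle$ converges to a known number $\alpha$. Also $|\langle g,w^*-w^\circ\rangle|=|w^{*\top}Ew^\circ|\le\epsilon'\lambda/100$. Hence $|\alpha-\langle g,w^*\rangle|\le\epsilon'\lambda/50$ with high probability.

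Give machine $i$ the matrix
$$\begin{pmatrix}-\alpha&g^\top\\ g&-A_i\end{pmatrix},$$
whose norm is at most one. If $\alpha$ equaled $\langle g,w^*\rangle$, the average of these matrices would have top eigenvalue $0$ with eigenvector $(1,w^*)$. By interlacing, its second eigenvalue would be at most $-\lambda$.

By the Weyl and Davis–Kahan inequalities, the actual gap is at least $\lambda/2$, and the actual top eigenvector is within angle $\epsilon'/20$ of $(1,w^*)$. Dividing the output by its first coordinate therefore recovers $w^*$ within $3(\epsilon+\epsilon'/20)\le\epsilon'$. The lower bound of Section 3.2 applies. ∎

### 3.4 Proof of Theorem 2

We combine the accelerated proximal point method (Lin, Mairal and Harchaoui, 2015) with SVRG (Johnson and Zhang, 2013). Put $\kappa=L/n+\sqrt{L\ell/n}$, $\mu=\lambda+\kappa$ and $\alpha=\lambda/\mu$.

The Moreau envelope $y\mapsto\min_w\{F(w)+\frac\kappa2\|w-y\|^2\}$ is $\kappa$-smooth and $\alpha\kappa$-strongly convex, and its minimizer is $w^*$. Run Nesterov's method on it from the origin. Each step computes a proximal point, say with error $e_k$. The inexact analysis of Schmidt, Le Roux and Bach (2011, Proposition 4) gives
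$$\|w_k-w^*\|\le\frac C\alpha\Big((1-\sqrt\alpha)^{k/2}+\sum_{j\le k}(1-\sqrt\alpha)^{(k-j)/2}\|e_j\|\Big).$$
Let $r_k=(1-\sqrt\alpha/2)^{k/2}$. If $\mathbb E\|e_j\|^2\le r_j^2$ for all $j\le k$, Minkowski's inequality gives $\mathbb E\|w_k-w^*\|^2\le C\alpha^{-3}r_k^2$. So $O((N/n)\log(L/(\lambda\epsilon)))$ steps suffice.

Consider the proximal problem at $y$ in step $k$, with minimizer $x$ and suboptimality $\mathcal E(w)$. The function $f_i+\frac\ell2\|\cdot\|^2$ is convex and $2L$-smooth, so
$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(x)+\ell(w-x)\|^2\le4L(1+\ell/\mu)\,\mathcal E(w).$$
The SVRG estimator with snapshot $\tilde w$ therefore has second moment at most $L'(\mathcal E(w)+\mathcal E(\tilde w))$, where $L'=16L(1+\ell/\mu)\le32n\mu$.

Suppose each gradient is rounded with error at most $\delta$. A step of size $t=1/(8L')$ then satisfies
$$\mathbb E\|w^+-x\|^2\le\|w-x\|^2-\tfrac74t\,\mathcal E(w)+\tfrac14t\,\mathcal E(\tilde w)+Ct\delta^2/\mu .$$
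Averaging an epoch of $\lceil4/(t\mu)\rceil=O(n)$ steps halves the expected suboptimality, up to $C\delta^2/\mu$. Start from $y$ and take $\delta=c\mu r_k$. Then $O(\log(nL/\lambda))$ epochs give $\mathbb E\|e_k\|^2\le r_k^2$. The same recursion keeps all query points within $(nL/\lambda)^Cr_k$ of $w^*$ in $L^2$.

To publish a gradient, a machine writes its difference from the last value it published, rounded to a grid of width $\delta/\sqrt d$. A difference $v$ takes $O(d\log(2+\|v\|/\delta))$ bits. By Jensen's inequality this is $O(d\log(nL/\lambda))$ in expectation. All iterates can be computed from the board and the shared randomness. Markov's inequality converts the expected error and expected cost into the stated guarantee. ∎

### 3.5 Technical Lemmas

**Lemma 5.** *Under Construction 1, $u^\top P_iu\to r$, $\ d^{-1}\operatorname{tr}H^{-1}\to1$ and $u^\top H^{-1}u\to1/\gamma$ in probability. With high probability, $H\succeq\frac12n\beta\lambda_0I$.*

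**Proof.** Let $k=\lfloor pd\rfloor$. The density of $r_i=u^\top P_iu$ is proportional to $t^{k/2-1}(1-t)^{(d-k)/2-1}e^{-d\beta t/2}$. It concentrates at the solution of $p/t-(1-p)/(1-t)=\beta$, which is $r$.

By rotational invariance, in the decomposition $\mathbb Ru\oplus u^\perp$ we can write
$$P_i=\begin{pmatrix}r_i&\sqrt{r_i(1-r_i)}\,v_i^\top\\ \sqrt{r_i(1-r_i)}\,v_i&\tilde P_i-r_iv_iv_i^\top\end{pmatrix}.$$
Here the $\tilde P_i$ are independent uniform projections of rank $k$ on $u^\perp$, and the $v_i$ are independent uniform unit vectors in their ranges.

We use two known facts. First, the $\tilde P_i$ are asymptotically free, and their sum converges to the free binomial law. For $1/n\le p\le1/2$ its support has left endpoint $x_-$ (see Nica and Speicher, 2006). Second, the smallest eigenvalue of the sum converges to $x_-$. This is strong asymptotic freeness (Collins and Male, 2014). For real matrices it follows from Schultz (2005), by realizing $\tilde P_i$ as a spectral projection of a GOE matrix and bounding it below by a continuous function of that matrix.

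Fix $\theta'\in(0,1)$, and let primes denote the parameters obtained by replacing $\theta$ with $\theta'$. Put
$$z=nr'-1/\beta'=x_--s(1-\theta')^2/\theta',\qquad R=\Big(\sum_i\tilde P_i-zI\Big)^{-1}.$$
By (1), the limiting Stieltjes transform of one projection takes the value $\beta'$ at $r'-1/\beta'$. By additivity of the $R$-transform, that of the sum takes the value $\beta'$ at $z$. This holds for small $\theta'$, and then for all $\theta'$ by analytic continuation. So $d^{-1}\operatorname{tr}R\to\beta'$.

By freeness, the $n$ quantities $d^{-1}\operatorname{tr}(\tilde P_iR)$ have a common limit, and their sum tends to $1+z\beta'=n\beta'r'$. Concentration on the sphere then gives
$$v_i^\top Rv_j\to\kappa\,\mathbf 1_{i=j},\qquad\kappa=\frac{\beta'r'}p=\frac{\rho'}{1-p+\rho'p}<1 .$$
Since $r\kappa<1$, the lower right block of $\sum_iP_i-zI$ is positive definite with high probability. By the Woodbury formula, the Schur complement of this block tends to
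$$nr-z-\frac{nr(1-r)\kappa}{1-r\kappa}=\frac{1-\theta\theta'}{\beta'\,\big(1+\theta\theta'/(n-1)\big)}>0 .$$
So $\sum_iP_i\succ zI$ with high probability.

Taking $\theta'$ close to one gives the lower bound on $H$. Taking $\theta'=\theta$ gives $u^\top H^{-1}u\to1/\gamma$. The normalized trace of the resolvent is asymptotically unaffected by the bounded-rank change, so $d^{-1}\operatorname{tr}H^{-1}\to1$. ∎

**Lemma 6.** *Suppose $(\tau,Z)$ is independent of $\mathcal G$ given $u$. Then $\mathbb E\|\operatorname{Cov}(u\mid\mathcal G,\tau,Z)\|_F^2\le d^{-1/2}$. In particular, $u-\mathbb E[u\mid\mathcal G,\tau,Z]$ has inner product $o(1)$ with every bounded vector determined by $(\mathcal G,\tau,Z)$.*

**Proof.** Realize $Z$ as $Z_\tau$, where $Z_t=tu+B_t$ and $B$ is an independent Brownian motion. Let $\Sigma_t=\operatorname{Cov}(u\mid\mathcal G,Z_t)$. The posterior mean is a martingale with diffusion matrix $\Sigma_t$, so $\frac{\mathrm d}{\mathrm dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\|\Sigma_t\|_F^2$ (Eldan, 2020). Integrate over $[0,\sqrt d]$ and use $\operatorname{tr}\Sigma_0\le1$. ∎

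**Lemma 7.** *Uniformly over $P_i$ and $\|y\|\le K$, we have $\mathbb E[e^{d\langle y,u\rangle}\mid P_i]\le\exp\big(\frac d2y^\top\Lambda_i^{-1}y+o(d)\big)$.*

**Proof.** Given $P_i$, the density of $u$ is proportional to $e^{-du^\top\Lambda_iu/2}$. Let $X\sim\mathcal N(0,\Lambda_i^{-1}/d)$. By (1), $d^{-1}\operatorname{tr}\Lambda_i^{-1}=1+O(1/d)$, so $\big|\|X\|-1\big|\le d^{-1/4}$ with probability at least $1/2$. On this shell, replacing $X$ by $X/\|X\|$ changes $d\langle y,X\rangle$ and $dX^\top\Lambda_iX$ by at most $Kd^{3/4}$. In polar coordinates, the expectation in the lemma is therefore at most $2e^{Kd^{3/4}}\,\mathbb Ee^{d\langle y,X\rangle}$. The Gaussian moment generating function gives the claim. ∎

## 4 Summary

In high dimension, and once $N\gg n$, minimizing a strongly convex sum of non-convex functions takes $\tilde\Theta(dN\log(1/\epsilon))$ bits. The factor $n^{3/4}$ of accelerated dual-free SDCA therefore survives exact local solvers, local curvature information and every compression scheme.

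Two questions remain. Our proof is asymptotic in $d$ and does not give the smallest dimension in which the bound holds. Some condition on $d$ is needed, since machines holding quadratics can publish their Hessians with $\tilde O(nd^2)$ bits in total. We also do not know whether the extra logarithmic factors in Theorem 2 are necessary.

## References

- Alistarh, D. and Korhonen, J. H. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- Allen-Zhu, Z. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.
- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Bakry, D., Gentil, I. and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
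- Celentano, M., Montanari, A. and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.
- Collins, B. and Male, C. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ENS*, 2014.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*, 2020.
- Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P. and Sidford, A. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.
- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Lin, H., Mairal, J. and Harchaoui, Z. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
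- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Montanari, A. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
- Nica, A. and Speicher, R. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
- Peng, Y., Tang, Z. and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Rangan, S., Schniter, P. and Fletcher, A. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- Schmidt, M., Le Roux, N. and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- Schultz, H. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *PTRF*, 2005.
- Shalev-Shwartz, S. SDCA without duality, regularization, and individual convexity. *ICML*, 2016.
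- Simchowitz, M., El Alaoui, A. and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.
- Vempala, S., Wang, R. and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
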